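\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\iprod}[2]{\langle#1,#2\rangle}
\newcommand{\gw}{\omega}
\newcommand{\gl}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\CL}{C_\Lambda}
\newcommand{\CcL}{C_{c\Lambda}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Stability of Coupled Passive Systems]{A Direct Proof of Paunonen's
Stability Theorems for Coupled Passive Linear Systems}
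\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Paunonen's non-uniform stability theorem for two
coupled impedance passive regular linear systems. One system is exponentially
stable, and the other has a skew-adjoint generator, a self-adjoint feedthrough
and observable wavepackets. The transfer function of the first system has
coercive real part near the spectrum of the second, and a small-gain or
positivity condition holds at the other frequencies. The proof estimates a
single signal in the feedback loop, and uses neither a Schur complement on the
state space nor the feedback theory of regular systems. The same estimate
yields Paunonen's criteria for strong and exponential stability.
\end{abstract}

\maketitle

\section{Introduction}

Consider a regular linear system~\cite{Wei94}
\begin{equation}\label{eq:plant}
  \dot x(t)=Ax(t)+Bu(t),\qquad y(t)=\CL x(t)+Du(t)
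\end{equation}
on a Hilbert space $X$, called the \emph{plant}, and a second one
\begin{equation}\label{eq:contr}
  \dot z(t)=A_cz(t)+B_cu_c(t),\qquad y_c(t)=\CcL z(t)+D_cu_c(t)
\end{equation}
on a Hilbert space $Z$, called the \emph{controller}. Both are taken to be
impedance passive, and $D_c^*=D_c\geq0$. Connecting them by $u=y_c$ and
$u_c=-y$ produces a closed-loop system $\dot x_e(t)=A_ex_e(t)$ on
$X_e=X\times Z$ whose energy cannot increase. The question is whether the energy
tends to zero, and how fast.

Paunonen~\cite[Thms.~3.2, 3.5 and~3.7]{Pau19} found sufficient conditions for
strong, exponential and non-uniform stability of this system.\footnote{We
follow the revised version of~\cite{Pau19}, in which the non-uniform result is
formulated with wavepackets.} Our principal subject is the last of these
theorems. There the plant is exponentially stable, $A_c$ is diagonal and
skew-adjoint, and a small-gain or positivity condition is imposed away from
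$\sigma(A_c)$. The conclusion is
\begin{equation}\label{eq:goal}
  \norm{R(i\gw,A_e)}\lesssim
  \eta(\abs{\gw})^{-1}\gamma(\abs{\gw})^{-2}\delta(\abs{\gw})^{-2},
  \qquad \gw\in\R,
\end{equation}
where $\eta$ is a lower bound near $\sigma(A_c)$ for the real part of the
plant's transfer function, and $\gamma$ is a lower bound for $C_c$ on
wavepackets of half-width $\delta$.

The proof of~\eqref{eq:goal} in~\cite{Pau19} first obtains
$i\R\subset\rho(A_e)$ from the strong stability theorem and a lemma on isolated
spectral points. It then expresses $R(i\gw,A_e)$ through a feedback transform
of the plant and a Schur complement, and estimates four operators built from
the inverse of that complement. Related bounds were later proved for boundary
nodes by Nicaise, Paunonen and Seifert~\cite{NPS}, and for bounded input and
output operators by Fkirine and Paunonen~\cite[Thm.~2.4]{FP}. These proofs also
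eliminate one of the states, and they rely on estimates for feedback transforms
and their duals. For static damping, that is, for generators $A-BB^*$, Chill,
Paunonen, Seifert, Stahn and Tomilov~\cite{CPSST} derived resolvent bounds
directly from a Hautus inequality.

We show that the elimination can be dispensed with. Given $x_e\in D(A_e)$, put
$r=\norm{(i\gw-A_e)x_e}$ and $s=\norm{u}+r$, where $u$ is the plant input
determined by $x_e$. If the controller satisfies a Hautus inequality with
constant $m$, then that inequality and passivity give, in turn,
\[
  \norm{x_e}\lesssim ms\qquad\text{and}\qquad \eta s^2\lesssim mrs .
\]
Hence $\norm{x_e}\lesssim m^2\eta^{-1}r$. This locates the spectrum and bounds
the resolvent at the same time, and~\eqref{eq:goal} corresponds to $m$ of order
$(\gamma\delta)^{-1}$. The strong and exponential stability theorems follow by
verifying the Hautus inequality in a different way. We recover all three
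theorems in full, with unbounded input and output operators and an input space
of any dimension, and some of their hypotheses turn out to be superfluous. The
applications to output regulation in~\cite{Pau19} are not revisited.

Several ingredients are borrowed. The substitution~\eqref{eq:w}, which moves
the controller state into $D(A_c)$, is adapted from the proof of the Hautus
criterion in~\cite{CPSST}. Passivity is used to bound a coupling signal in all
of the papers above. The passage from wavepackets to a Hautus inequality is
found in Miller~\cite[Prop.~2.16]{Mil12}, and the passage from detectability is
also known, see~\cite{WR00}. We include proofs of these steps. What is new is
their use on the full closed-loop equation, in Proposition~\ref{prop:main}.

Section~\ref{sec:notation} fixes the setting and lists the standard results
that we quote. Section~\ref{sec:stab} contains the estimate and the three
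theorems, and Appendix~\ref{sec:app} contains two elementary lemmas. The
non-uniform theorem in Section~\ref{sec:nonunif} does not depend on
Sections~\ref{sec:strong} and~\ref{sec:exp} or on Lemma~\ref{lem:inj}.

\section{Notation and Definitions}\label{sec:notation}

All spaces are complex Hilbert spaces, $R(\gl,A)=(\gl-A)^{-1}$, and
``invertible'' means boundedly invertible. For a bounded operator $S$ we put
$\re S=\frac12(S+S^*)$, and $\re S>0$ means that $\re S\geq c$ for some number
$c>0$. Recall that $I+ST$ is invertible if and only if $I+TS$ is. The symbol
$\lesssim$ hides a constant that is independent of $\gw$ and of the vectors
involved.

Throughout, \eqref{eq:plant} and~\eqref{eq:contr} are passive regular linear
systems with the same input and output space $U$, and $D_c^*=D_c\geq0$. We
recall the basic properties of such systems~\cite{Wei94,Sta02}. The operator
$A$ generates a $C_0$-semigroup and extends to a map from $X$ into the
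extrapolation space $X_{-1}$. The operators $B\in\Lin(U,X_{-1})$ and
$C\in\Lin(D(A),U)$ are admissible. The extension
$\CL x=\lim_{\gl\to+\infty}\gl CR(\gl,A)x$ of $C$ is defined at least on
\[
  X_B=\{\,x\in X\mid Ax+Bu\in X\text{ for some }u\in U\,\},
\]
and the transfer function $P(\gl)=\CL R(\gl,A)B+D\in\Lin(U)$ is analytic on
$\rho(A)$. Passivity is the inequality
\begin{equation}\label{eq:passive}
  \re\iprod{Ax+Bu}{x}\leq\re\iprod{\CL x+Du}{u}
  \qquad\text{whenever }Ax+Bu\in X.
\end{equation}
It implies that the semigroup is contractive, that $\re D\geq0$, and that
$\re P(\gl)\geq0$ for $\gl\in\rho(A)$ with $\re\gl\geq0$. By well-posedness,
the operators
\begin{equation}\label{eq:bounds}
  R(\gl,A)B,\qquad CR(\gl,A),\qquad P(\gl)
\end{equation}
are uniformly bounded for $\re\gl\geq1$. They are therefore also uniformly
bounded on every subset of $i\R\cap\rho(A)$ on which $R(\cdot,A)$ is bounded.
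Indeed, with $R_0=R(i\gw,A)$ and $R_1=R(1+i\gw,A)$, the resolvent identity
gives
\begin{gather*}
  R_0B=(I+R_0)R_1B,\qquad CR_0=CR_1(I+R_0),\\
  P(i\gw)=P(1+i\gw)+CR_1R_0B.
\end{gather*}
All of this applies equally to the controller, for which we write $Z_{B_c}$
and $G(\gl)=\CcL R(\gl,A_c)B_c+D_c$ in place of $X_B$ and $P(\gl)$.

As in~\cite{Pau19}, resolvent bounds are converted into decay by the following
general results. Let $\mathcal A$ generate a contraction semigroup $T(t)$ on a
Hilbert space, and let $i\R\subset\rho(\mathcal A)$. In (T3) and (T4), the
function $M\colon[0,\infty)\to(0,\infty)$ is continuous and non-decreasing,
$\norm{R(i\gw,\mathcal A)}\leq M(\abs{\gw})$ for $\gw\in\R$, and $t\to\infty$.
\begin{itemize}
\item[(T1)] $T(t)$ is strongly stable~\cite{AB88,LV88}.
\item[(T2)] If $\sup_{\gw\in\R}\norm{R(i\gw,\mathcal A)}<\infty$, then $T(t)$
  is exponentially stable~\cite{Pru84}.
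\item[(T3)] If $M$ is strictly increasing and has positive increase, then
  $\norm{T(t)\mathcal A^{-1}}=O(1/M^{-1}(t))$~\cite[Thm.~3.2]{RSS}. Positive
  increase means that for some $\alpha,c,\gw_0>0$ we have
  $M(\gl\gw)\geq c\gl^\alpha M(\gw)$ whenever $\gl\geq1$ and $\gw\geq\gw_0$.
\item[(T4)] $\norm{T(t)\mathcal A^{-1}}=O(1/M_{\log}^{-1}(ct))$ for some $c>0$,
  where $M_{\log}(\gw)=M(\gw)(\log(1+M(\gw))+\log(1+\gw))$
  \cite[Thm.~1.5]{BD08}.
\end{itemize}

\section{Stability of Coupled Passive Systems}\label{sec:stab}

The closed-loop operator is $A_e(x,z)=(Ax+Bu,\,A_cz-B_cy)$, where $u,y\in U$
solve
\begin{equation}\label{eq:ports}
  y=\CL x+Du,\qquad u=\CcL z-D_cy.
\end{equation}
Its domain consists of those $(x,z)\in X_B\times Z_{B_c}$ for which the result
lies in $X_e$. Since $\re(I+D_c^{1/2}DD_c^{1/2})\geq1$, the inverses
$Q_1=(I+DD_c)^{-1}$ and $Q_2=(I+D_cD)^{-1}$ exist. Thus~\eqref{eq:ports} has a
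unique solution, and inserting it gives the operator of~\cite{Pau19},
\[
  A_e=\begin{bmatrix}A-BD_cQ_1\CL&BQ_2\CcL\\
  -B_cQ_1\CL&A_c-B_cQ_1D\CcL\end{bmatrix}.
\]
We shall not use this matrix. In terms of $u$ and $y$, the equation
$(\gl-A_e)(x,z)=(f,g)$ reads
\begin{subequations}
\begin{align}
  (\gl-A)x&=f+Bu, & y&=\CL x+Du,\label{eq:resP}\\
  (\gl-A_c)z&=g-B_cy, & u&=\CcL z-D_cy.\label{eq:resC}
\end{align}
\end{subequations}
For $\gl\in\rho(A)$ and for $\gl\in\rho(A_c)$, respectively, these two lines
are equivalent to
\begin{subequations}\label{eq:sol}
\begin{align}
  x&=R(\gl,A)(f+Bu), & y&=CR(\gl,A)f+P(\gl)u,\label{eq:solP}\\
  z&=R(\gl,A_c)(g-B_cy), & u&=C_cR(\gl,A_c)g-G(\gl)y.\label{eq:solC}
\end{align}
\end{subequations}
If $\gl$ is in both resolvent sets, the last equation may be replaced by
\begin{equation}\label{eq:loop}
  (I+G(\gl)P(\gl))u=C_cR(\gl,A_c)g-G(\gl)CR(\gl,A)f.
\end{equation}

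All three stability theorems are consequences of the next result, which
concerns a single frequency.

\begin{proposition}\label{prop:main}
Let $\gw\in\R$ and $K\geq1$ satisfy $i\gw\in\rho(A)$ and
$\norm{R(i\gw,A)}\leq K$. Assume one of the following.
\begin{itemize}
\item[\textup{(a)}] For some $0<\eta\leq1\leq m$ we have
  $\re P(i\gw)\geq\eta$ and the Hautus inequality
  \begin{equation}\label{eq:hautus}
    \norm{w}\leq m\bigl(\norm{(i\gw-A_c)w}+\norm{C_cw}\bigr),
    \qquad w\in D(A_c).
  \end{equation}
\item[\textup{(b)}] The operators $i\gw-A_c$ and $I+G(i\gw)P(i\gw)$ have
  inverses of norm at most $K$.
\end{itemize}
Then $A_e$ generates a contraction semigroup $T_e(t)$ and $i\gw\in\rho(A_e)$.
We have $\norm{R(i\gw,A_e)}\lesssim m^2/\eta$ in case~\textup{(a)} and
$\norm{R(i\gw,A_e)}\lesssim1$ in case~\textup{(b)}, with constants depending
only on $K$ and the two systems.
\end{proposition}

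\begin{proof}
Let $x_e=(x,z)\in D(A_e)$, and put
\[
  (f,g)=(i\gw-A_e)x_e,\qquad r=\norm{(f,g)},\qquad s=\norm{u}+r.
\]
By~\eqref{eq:solP} and the bounds for the operators~\eqref{eq:bounds},
\begin{equation}\label{eq:xy}
  \norm{x}+\norm{y}\lesssim s.
\end{equation}
In case~(b), equation~\eqref{eq:loop} gives $s\lesssim r$, and so
$\norm{x_e}\lesssim r$ by~\eqref{eq:xy} and~\eqref{eq:solC}.

In case~(a), set
\begin{equation}\label{eq:w}
  w=z+R(1+i\gw,A_c)B_cy.
\end{equation}
By~\eqref{eq:resC} we have $(1+i\gw-A_c)w=z+g\in Z$. Hence $w\in D(A_c)$, and
\[
  (i\gw-A_c)w=g+(z-w),\qquad C_cw=u+G(1+i\gw)y.
\]
Since $\norm{z-w}\lesssim\norm{y}\lesssim s$, both right-hand sides have norm
$\lesssim s$. Thus~\eqref{eq:hautus} gives $\norm{w}\lesssim ms$, and therefore
\begin{equation}\label{eq:state}
  \norm{x_e}\lesssim ms.
\end{equation}
The controller has input $-y$ and output $u$, and $A_cz-B_cy=i\gw z-g$. Its
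passivity therefore says that $\re\iprod{y}{u}\leq\re\iprod{g}{z}$.
Using~\eqref{eq:solP} and~\eqref{eq:state}, we obtain
\begin{align*}
  \eta\norm{u}^2\leq\re\iprod{P(i\gw)u}{u}
  &=\re\iprod{y}{u}-\re\iprod{CR(i\gw,A)f}{u}\\
  &\lesssim r\norm{z}+r\norm{u}\lesssim mrs.
\end{align*}
As also $\eta r^2\leq mrs$, it follows that $\eta s^2\lesssim mrs$. So
$s\lesssim mr/\eta$, and~\eqref{eq:state} becomes
$\norm{x_e}\lesssim m^2r/\eta$.

It remains to prove generation and $i\gw\in\rho(A_e)$. The sum of the two
passivity inequalities is
$\re\iprod{A_ex_e}{x_e}\leq\re\iprod{y}{u}-\re\iprod{u}{y}=0$, so $A_e$ is
dissipative. Take $\gl$ close to $i\gw$ with $\re\gl>0$. Then $I+G(\gl)P(\gl)$
is invertible, in case~(a) by $\re P(\gl)>0$ and Lemma~\ref{lem:pos}, and in
case~(b) by continuity. For any $(f,g)\in X_e$ we can thus
solve~\eqref{eq:loop} for $u$ and define $y$, $x$ and $z$ by~\eqref{eq:sol}.
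This shows that $\gl-A_e$ is surjective, and $A_e$ generates a contraction
semigroup by the Lumer--Phillips theorem~\cite[Cor.~II.3.20]{EN}. If $i\gw$
belonged to $\sigma(A_e)$, it would be a boundary point of the spectrum, and
hence an approximate eigenvalue~\cite[Prop.~IV.1.10]{EN}. The estimates above
exclude this.
\end{proof}

The hypothesis that~\cite{Pau19} imposes away from $\sigma(A_c)$ is of mixed
small-gain and passivity type (compare~\cite{GAL}). We give it a name.

\begin{definition}\label{def:mixed}
Let $E\subset\R$ and $iE\subset\rho(A)\cap\rho(A_c)$. The \emph{mixed
condition} holds on $E$ if there are constants $0<\theta<1$ and $\eta_1>0$ such
that at each $\gw\in E$ either $\norm{G(i\gw)P(i\gw)}\leq\theta$, or
$\re P(i\gw)\geq a_\gw$ and $\re G(i\gw)\geq b_\gw$ for some numbers
$a_\gw,b_\gw\geq0$ with $a_\gw+b_\gw\geq\eta_1$.
\end{definition}

\begin{lemma}\label{lem:mixed}
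If the mixed condition holds on $E$, and $R(\cdot,A)$ and $R(\cdot,A_c)$ are
bounded on $iE$, then Proposition~\textup{\ref{prop:main}(b)} applies at all
$\gw\in E$ with the same $K$.
\end{lemma}

\begin{proof}
Under the first alternative, the Neumann series bounds the inverse of
$I+G(i\gw)P(i\gw)$ by $(1-\theta)^{-1}$. Under the second, one of $P(i\gw)$ and
$G(i\gw)$ has real part at least $\eta_1/2$. Both are bounded on $iE$, so
Lemma~\ref{lem:pos} gives a uniform bound.
\end{proof}

\begin{remark}
Generation is asserted in~\cite[Lem.~4.2]{Pau19} under the standing assumptions
alone. When $\dim U=\infty$ a further hypothesis is needed, such as (a) or (b)
above. To see this, let $U=Z=\ell^2$, $N=\diag(n)_{n\geq1}$, and
\[
  (A_c,B_c,C_c,D_c)=\bigl((i-1)N^2,\,(1-i)N,\,(i-1)N,\,I\bigr).
\]
This system is regular, because $\int_0^\infty n^2e^{-2n^2t}\,dt=\frac12$ for
all $n$, and the entries $1+2in^2/(\gl+(1-i)n^2)$ of $G(\gl)$ are bounded by
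$3$ for $\re\gl>0$ and tend to $1$ as $\gl\to+\infty$. It is passive, because
for state $z$ and input $v$ the right side of~\eqref{eq:passive} exceeds the
left by $\norm{Nz-v}^2$. For the plant $(-1,0,0,iI)$ on $X=\C$,
\eqref{eq:ports} gives $y=-Nz$. Thus $A_e(x,z)=(-x,0)$ with domain
$\C\times D(N)$, which is not a closed operator. The three stability theorems
are unaffected, since their hypotheses make Proposition~\ref{prop:main}
applicable.
\end{remark}

\subsection{Strong Stability}\label{sec:strong}

In this subsection and the next, the Hautus inequality comes from output
injection. Call $L\in\Lin(U,Z_{-1})$ an \emph{admissible injection} if
$(A_c,L,C_c,0)$ is regular and the operators $I-\CcL R(\gl,A_c)L$ have
uniformly bounded inverses on some right half-plane. We then write
$A_L=A_c+L\CcL$, defined on those $z\in D(\CcL)$ for which
$A_cz+L\CcL z\in Z$.

The following theorem contains~\cite[Thm.~3.2]{Pau19}. There condition~(3) is
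required for all the operators $A_c-B_cD_0(I+D_cD_0)^{-1}\CcL$ with
$\re D_0>0$, whereas we use only $D_0=I$.

\begin{theorem}\label{thm:strong}
Let $i\R\subset\rho(A)$ and suppose that
\begin{itemize}
\item[\textup{(1)}] $\re P(i\gw)>0$ whenever $i\gw\in\sigma(A_c)\cap i\R$;
\item[\textup{(2)}] $I+P(i\gw)G(i\gw)$ is invertible whenever
  $i\gw\in\rho(A_c)\cap i\R$ and $\re G(i\gw)$ is not invertible;
\item[\textup{(3)}]
  $\sigma(A_c)\cap i\R\subset\rho(A_c-B_c(I+D_c)^{-1}\CcL)$.
\end{itemize}
Then $A_e$ generates a strongly stable contraction semigroup and
$i\R\subset\rho(A_e)$.

The semigroup is exponentially stable if, moreover, the plant is exponentially
stable and there is a set $E=\{\gw\in\R\mid\abs{\gw}\geq\gw_0\}$ such that
$R(\cdot,A_c)$ exists and is bounded on $iE$ and the mixed condition holds on
$E$.
\end{theorem}

\begin{proof}
The injection $L=-B_c(I+D_c)^{-1}$ is admissible, since
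\[
  I-\CcL R(\gl,A_c)L=(I+G(\gl))(I+D_c)^{-1}
\]
and $\re(I+G(\gl))\geq1$ for $\re\gl>0$. If $i\gw\in\sigma(A_c)$, then (1), (3)
and Lemma~\ref{lem:inj} show that Proposition~\ref{prop:main}(a) applies. If
$i\gw\in\rho(A_c)$, then $I+G(i\gw)P(i\gw)$ is invertible, by
Lemma~\ref{lem:pos} when $\re G(i\gw)>0$ and by~(2) otherwise. So
Proposition~\ref{prop:main}(b) applies for some $K$. The first assertion now
follows from~(T1).

Under the additional hypotheses, $R(\cdot,A_e)$ is bounded on $iE$ by
Lemma~\ref{lem:mixed} and on the rest of $i\R$ by continuity, and we
apply~(T2).
\end{proof}

\subsection{Exponential Stability}\label{sec:exp}

The controller is \emph{exponentially detectable} if $A_L$ generates an
exponentially stable semigroup for some admissible injection
$L$~\cite[Sec.~III]{WC97}. The next theorem is~\cite[Thm.~3.5]{Pau19} with two
hypotheses removed, namely $\re D>0$ and the exponential stabilizability of the
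controller.

\begin{theorem}\label{thm:exp}
Let the plant be exponentially stable, and let $\Omega\subset\R$ and
$\eta_0>0$ be such that $\re P(i\gw)\geq\eta_0$ for $\gw\in\Omega$. Suppose
that
\begin{itemize}
\item[\textup{(1)}] $R(\cdot,A_c)$ exists and is bounded on
  $i(\R\setminus\Omega)$;
\item[\textup{(2)}] the mixed condition holds on $\R\setminus\Omega$;
\item[\textup{(3)}] the controller is exponentially detectable.
\end{itemize}
Then $A_e$ generates an exponentially stable contraction semigroup.
\end{theorem}

\begin{proof}
By~(3) and Lemma~\ref{lem:inj}, inequality~\eqref{eq:hautus} holds with $m$
independent of $\gw$. Proposition~\ref{prop:main}(a) with
$\eta=\min\{\eta_0,1\}$ bounds $R(i\gw,A_e)$ uniformly for $\gw\in\Omega$, and
Lemma~\ref{lem:mixed} does so for $\gw\notin\Omega$. Now apply~(T2).
\end{proof}

\subsection{Non-Uniform Stability}\label{sec:nonunif}

Let $A_c$ be skew-adjoint. An \emph{$(\gw,\delta)$-wavepacket} is a vector in
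the spectral subspace of $-iA_c$ for the interval $(\gw-\delta,\gw+\delta)$.
Such vectors lie in $D(A_c)$. For $\eps>0$ put
\[
  \Omega_\eps=\{\,\gw\in\R\mid\dist(i\gw,\sigma(A_c))<\eps\,\}.
\]
If $A_c=\diag(i\gw_kI_{Z_k})_k$, then the wavepackets are the vectors $(z_k)_k$
with $z_k=0$ for $\abs{\gw-\gw_k}\geq\delta$, and $\Omega_\eps$ is the union of
the intervals $(\gw_k-\eps,\gw_k+\eps)$. In that case the following
is~\cite[Thm.~3.7]{Pau19}.

\begin{theorem}\label{thm:nonunif}
Let the plant be exponentially stable, let $A_c$ be skew-adjoint, and let the
mixed condition hold on $\R\setminus\Omega_\eps$ for some $\eps>0$. Suppose
that $\eta,\gamma,\delta\colon[0,\infty)\to(0,1]$ are continuous and
non-increasing, and that
\begin{itemize}
\item $\re P(i\gw)\geq\eta(\abs{\gw})$ for $\gw\in\Omega_\eps$;
\item $\norm{C_cw}\geq\gamma(\abs{\gw})\norm{w}$ whenever $\gw\in\R$ and $w$ is
  an $(\gw,\delta(\abs{\gw}))$-wavepacket.
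\end{itemize}
Then $A_e$ generates a strongly stable contraction semigroup $T_e(t)$, we have
$i\R\subset\rho(A_e)$, and for some $M_0>0$
\[
  \norm{R(i\gw,A_e)}\leq M(\abs{\gw})\quad(\gw\in\R),
  \qquad\text{where}\quad M=M_0\,\eta^{-1}\gamma^{-2}\delta^{-2}.
\]
Furthermore, the following hold, with $x_{e0}\in D(A_e)$ arbitrary and
$t\geq t_0$ for some $t_0>0$.
\begin{itemize}
\item[\textup{(a)}] If $M$ is bounded, then $T_e(t)$ is exponentially stable.
\item[\textup{(b)}] If $M$ is strictly increasing and has positive increase,
  then $\norm{T_e(t)x_{e0}}\leq M_e\norm{A_ex_{e0}}/M^{-1}(t)$ for some
  constant $M_e>0$.
\item[\textup{(c)}] In every case
  $\norm{T_e(t)x_{e0}}\leq M_e\norm{A_ex_{e0}}/M_{\log}^{-1}(ct)$ for some
  constants $M_e,c>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\gw\in\Omega_\eps$, and write $\eta,\gamma,\delta$ for the values at
$\abs{\gw}$. Let $w\in D(A_c)$ and $h=\norm{(i\gw-A_c)w}$. Decompose
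$w=w_0+w_1$, where $w_0$ is the orthogonal projection of $w$ onto the
$(\gw,\delta)$-wavepackets. By the spectral theorem,
$\delta\norm{w_1}\leq\norm{(i\gw-A_c)w_1}\leq h$. Since $C_cR(1+i\gw,A_c)$ is
uniformly bounded,
\[
  \norm{C_cw_1}\lesssim\norm{(1+i\gw-A_c)w_1}\leq 2h/\delta .
\]
Consequently
\[
  \norm{w}\leq\gamma^{-1}\norm{C_cw-C_cw_1}+\norm{w_1}
  \lesssim(\gamma\delta)^{-1}\bigl(h+\norm{C_cw}\bigr).
\]
This is~\eqref{eq:hautus} with $1\leq m\lesssim(\gamma\delta)^{-1}$. As
$R(\cdot,A)$ is bounded on $i\R$, Proposition~\ref{prop:main}(a) gives
generation, $i\gw\in\rho(A_e)$, and
$\norm{R(i\gw,A_e)}\lesssim\eta^{-1}\gamma^{-2}\delta^{-2}$.

For $\gw\notin\Omega_\eps$ we have $\norm{R(i\gw,A_c)}\leq1/\eps$, so
Lemma~\ref{lem:mixed} and Proposition~\ref{prop:main}(b) give
$i\gw\in\rho(A_e)$ and
$\norm{R(i\gw,A_e)}\lesssim1\leq\eta^{-1}\gamma^{-2}\delta^{-2}$. Strong
stability and (a)--(c) now follow from (T1)--(T4).
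\end{proof}

\appendix
\section{}\label{sec:app}

The first lemma is a standard consequence of coercivity; compare
\cite[Lem.~A.1]{Pau19}.

\begin{lemma}\label{lem:pos}
Let $S,T\in\Lin(U)$ satisfy $\re S\geq c>0$ and $\re T\geq0$. Then $I+ST$ and
$I+TS$ have inverses of norm at most $\norm{S}^2/c^2$.
\end{lemma}

\begin{proof}
By the Lax--Milgram lemma, $S$ is invertible and $\norm{S^{-1}}\leq1/c$. For
$u=Sv$ we have
$\re\iprod{S^{-1}u}{u}\geq c\norm{v}^2\geq c\norm{S}^{-2}\norm{u}^2$. A second
use of that lemma gives $\norm{(S^{-1}+T)^{-1}}\leq\norm{S}^2/c$. Finally,
$I+ST=S(S^{-1}+T)$ and $I+TS=(S^{-1}+T)S$.
\end{proof}

The second lemma is needed only for Theorems~\ref{thm:strong}
and~\ref{thm:exp}.

\begin{lemma}\label{lem:inj}
Let $L$ be an admissible injection. For every $\gw\in\R$ with
$i\gw\in\rho(A_L)$, inequality~\eqref{eq:hautus} holds with
$m\lesssim1+\norm{R(i\gw,A_L)}$.
\end{lemma}

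\begin{proof}
Fix $a\geq1$ so large that $R(\gl,A_c)L$ and $(I-\CcL R(\gl,A_c)L)^{-1}$ are
uniformly bounded on the line $\re\gl=a$, and put $\gl=a+i\gw$. For
$w\in D(A_c)$ define
\[
  v=(I-\CcL R(\gl,A_c)L)^{-1}C_cw,\qquad z=w+R(\gl,A_c)Lv.
\]
Then $\norm{w-z}\lesssim\norm{C_cw}$ and $\CcL z=v$, so that
$(\gl-A_c-L\CcL)z=(\gl-A_c)w\in Z$. Hence $z\in D(A_L)$ and
\[
  z=R(i\gw,A_L)\bigl[(i\gw-A_c)w+a(w-z)\bigr].
\]
The claim follows from $\norm{w}\leq\norm{z}+\norm{w-z}$.
\end{proof}

\end{document}
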